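# Streaming Power Iteration Beats the Exact SVD: Sharp Thresholds for Partial Orthogonalization of Zeroth-Order Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral optimizers often replace the singular value decomposition (SVD) of their momentum by one warm-started power step per iteration, called streaming power iteration (SPI). Existing analyses count the difference between the two as an error. We prove that on zeroth-order (ZO) estimates of a fixed $r\times n$ gradient, the difference is a gain. In the proportional limit, we determine the exact threshold at which SPI recovers a gradient direction, and its exact accuracy above that threshold. For every aspect ratio and momentum parameter, the threshold is strictly below the Baik–Ben Arous–Péché threshold. At every signal strength above it, SPI is strictly more accurate than the exact SVD of the same momentum. The gain is unbounded: for $r\ll n$, SPI with momentum needs order $r$ queries per step, while the SVD needs order $\sqrt{rn}$. For fixed $r$ and $n\to\infty$, we prove that rank-$k$ SPI converges to a Langevin diffusion with an explicit stationary law. In this regime, exact rank-$k$ orthogonalization is $r/k$ times less efficient than full orthogonalization, whereas SPI can be up to $r/k$ times more efficient.

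## 1 Introduction

ZO methods fine-tune large models from loss values alone (Malladi et al., 2023). Their gradient estimates are mostly noise, which makes it unclear what a spectral optimizer such as Muon (Jordan et al., 2024) can extract from them. Chen and Ma (2026) propose ZO-MOPI, which orthogonalizes only $k$ directions of a subspace momentum and finds them by SPI. They observe that the method depends on momentum and on keeping the subspace fixed for many steps. They also suggest that the warm start does more than save computation.

Their Lemma 4.1 bounds the distance from SPI to the SVD of the momentum, assuming a spectral gap and a slowly moving singular subspace. Such a bound can at best show that SPI is nearly as good as the SVD. Moreover, when noise dominates, the momentum has no gap and its leading singular vectors are asymptotically orthogonal to the signal. What matters to the optimizer is how close SPI comes to the *gradient*.

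We answer this question exactly in two limits. Theorem 4.2 gives a sharp recovery threshold for SPI and its limiting overlaps with the gradient. Theorem 4.3 shows that both improve strictly on the exact SVD. Theorem 4.4 treats a fixed subspace rank, a fixed number of queries and an arbitrary gradient spectrum. It gives a formula that decides when partial orthogonalization beats full orthogonalization.

The main difficulty is that momentum makes successive matrices dependent, and recovery takes a number of steps that grows with the dimension. We handle both through a linear state evolution that holds for every vector determined by the past.

## 2 Related Work

**Spectral ZO optimization.** Lang et al. (2026) orthogonalize ZO estimates fully inside a random subspace. Chen and Ma (2026) add momentum and rank-$k$ SPI. We analyze their update rule during one interval in which the subspace is fixed.

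**Warm-started and noisy power methods.** Single warm-started steps appear in PowerSGD (Vogels et al., 2019) and Dion (Ahn et al., 2025). Mitliagkas et al. (2013) and Hardt and Price (2014) give sufficient conditions for noisy power iteration to converge. The idea that a streaming iterate averages noise over time goes back to Oja (1982). Sharp high-dimensional results for Oja's rule include Wang et al. (2018) and Dey (2026), which use independent samples. To our knowledge, no sharp threshold or strict comparison with the SVD was known for power iteration on a momentum sequence.

**Random matrix theory.** The static transition is due to Baik, Ben Arous and Péché (2005), abbreviated BBP. We use the rectangular form of Benaych-Georges and Nadakuditi (2012). Bloemendal and Virág (2013) treat a spike as a boundary perturbation of a Jacobi matrix, as we do. Growth rates of independent or free products are studied by Newman (1986) and Kargin (2008). Ferraro et al. (2025) give a mean-field analysis of linear dynamics with time-correlated couplings. We borrow the free Ornstein–Uhlenbeck semigroup and its Fock representation from Biane (1997) and Bożejko et al. (1997).

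## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\langle A,B\rangle=\operatorname{tr}A^\top B$. The gradient in the current subspace is $G=\sum_i\sigma_iu_iv_i^\top\in\mathbb R^{r\times n}$. We hold it fixed and normalize $\|G\|_F=1$. Its stable rank is $\rho=\sigma_1^{-2}$.

**ZO estimation and momentum.** Each step queries $N$ directional derivatives along independent standard Gaussian matrices $Z_t^{(i)}$. For $\beta\in[0,1)$, the estimate and its stationary momentum are

$$\hat G_t=\frac1N\sum_{i=1}^N\langle G,Z_t^{(i)}\rangle Z_t^{(i)},\qquad M_t=(1-\beta)\sum_{j\ge0}\beta^j\hat G_{t-j}.$$

Splitting each probe along $G$ and its orthogonal complement gives the exact representation

$$\hat G_t=\chi_tG+\sqrt{\chi_t/N}\,\big(Z_t-\langle Z_t,G\rangle G\big).\tag{1}$$

Here $N\chi_t$ is chi-squared with $N$ degrees of freedom, $Z_t$ is standard Gaussian, and all these variables are independent.

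**Partial orthogonalization and SPI.** The matrix $\operatorname{msign}_k(M)$ replaces the $k$ largest singular values of $M$ by one and the others by zero. Full orthogonalization, $\operatorname{msign}(M)$, replaces all of them by one. SPI starts from an independent, uniformly random orthonormal frame $V_0\in\mathbb R^{n\times k}$ and computes

$$V_t=\operatorname{QR}(M_t^\top M_tV_{t-1}),\qquad U_t=\operatorname{NormalizeColumns}(M_tV_t),\qquad O_t=U_tV_t^\top .$$

We denote the $j$-th columns by $U_{t,j}$ and $V_{t,j}$. Both $O_t$ and $\operatorname{msign}_k(M_t)$ have Frobenius norm $\sqrt k$.

**The proportional regime.** In this regime $n\to\infty$, $r/n\to\gamma\in(0,\infty)$ and $N/n\to\alpha\in(0,\infty)$. For some fixed $m$, the leading singular values of $G$ tend to $s_1>\dots>s_m>0$, and $\sigma_{m+1}\to0$. The tail may still hold a constant fraction of the energy. The strength of direction $i$ is defined by

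$$\theta_i^2=\alpha s_i^2\,\frac{1+\beta}{1-\beta}.\tag{2}$$

This normalization already includes the variance reduction due to momentum.

**The exact SVD.** If $\theta=\theta_i>\gamma^{1/4}$, the $i$-th singular pair $(\hat u_i,\hat v_i)$ of $M_t$ satisfies

$$\langle u_i,\hat u_i\rangle^2\to\frac{\theta^4-\gamma}{\theta^4+\gamma\theta^2},\qquad \langle v_i,\hat v_i\rangle^2\to\frac{\theta^4-\gamma}{\theta^4+\theta^2},\tag{3}$$

and it is asymptotically orthogonal to the other signal directions. Every other singular value of fixed index tends to the edge of the noise spectrum (Benaych-Georges and Nadakuditi, 2012). Its singular vectors have vanishing overlap with the signal directions, as we verify at the end of Appendix B.

## 4 Main Results

**How the threshold is constructed.** On square-summable sequences $z=(z_0,z_1,\dots)$, let $D=\operatorname{diag}(1,\beta,\beta^2,\dots)$. Define symmetric band matrices $J$ and $L_\theta$ by

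$$\langle z,Jz\rangle=\sum_{a\ge0}(\sqrt\gamma z_a+z_{a+1})^2,\qquad \langle z,L_\theta z\rangle=(\theta z_0+z_1)^2+\sum_{a\ge0}(\sqrt\gamma z_a+z_{a+2})^2 .$$

We will show that, after rescaling, power steps amplify the noise and a signal of strength $\theta$ at the respective rates

$$\Lambda_*=\|JD\|,\qquad \Lambda(\theta)=\|D^{1/2}L_\theta D^{1/2}\|.$$

The threshold is where these rates cross. The following lemma is proved in Appendix A.

**Lemma 4.1.** *The function $\Lambda$ is continuous, strictly increasing and unbounded, and $\Lambda(0)<\Lambda_*$. Hence $\Lambda(\theta_c)=\Lambda_*$ has a unique solution $\theta_c=\theta_c(\gamma,\beta)>0$. It satisfies $\theta_c^2(\gamma,0)=\sqrt{\gamma^2+\gamma}-\gamma$. For fixed $\beta$,*

$$\theta_c^2\sim\frac{\gamma(1+\beta^2)}{2\beta(1-\beta^2)}\quad(\gamma\to0,\ \beta>0),\qquad \theta_c^2\to\frac{1+\beta^2}{2(1-\beta^2)}\quad(\gamma\to\infty).$$

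Let $p$ be the number of indices with $\theta_i>\theta_c$. Put $\Lambda_i=\Lambda(\theta_i)$ for $i\le p$, and $\Lambda_{p+1}=\Lambda_*$. Let

$$C_0=\max_{i\le p}\frac1{2\log(\Lambda_i/\Lambda_{i+1})},$$

with $C_0=0$ if $p=0$. Equation (6) below defines two explicit functions $a_U(\theta),a_V(\theta)>0$ for $\theta>\theta_c$.

**Theorem 4.2 (Sharp threshold).** *Consider the proportional regime, and suppose that no $\theta_i$ equals $\theta_c$. Let $t=t_n$ grow at most polynomially, with $\liminf t_n/\log n>C_0$. For every $i\le m$ and every fixed column $j\le k$, in probability,*

$$\big(|\langle u_i,U_{t,j}\rangle|,\ |\langle v_i,V_{t,j}\rangle|\big)\to\begin{cases}\big(a_U(\theta_i),\,a_V(\theta_i)\big)&\text{if } i=j\le p,\\ (0,0)&\text{otherwise.}\end{cases}$$

*If $k$ is fixed, then $\langle G,O_t\rangle\to\sum_{i\le\min(k,p)}s_i\,a_U(\theta_i)\,a_V(\theta_i)$.*

**Why streaming is more accurate than the SVD.** Each SPI iterate is a nonnegative combination of terms created at different times. Their signal components add, while their noise components are only partly correlated. This yields a comparison that holds for all parameters.

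**Theorem 4.3 (SPI dominates the SVD).** *For every $\gamma>0$ and $\beta\in[0,1)$,*

$$\theta_c(\gamma,\beta)<\gamma^{1/4}.$$

*For every $\theta>\gamma^{1/4}$, the values $a_U(\theta)^2$ and $a_V(\theta)^2$ strictly exceed the corresponding limits in (3). Consequently, in the setting of Theorem 4.2 with $k$ fixed and $p\ge1$,*

$$\lim\,\langle G,O_t\rangle>\lim\,\langle G,\operatorname{msign}_k(M_t)\rangle .$$

*If $\theta_1\le\gamma^{1/4}$, the right side is zero.*

Both theorems are proved in Appendix B. The proofs apply equally to first-order gradients with additive i.i.d. Gaussian noise.

### 4.1 A Note on Thin Subspaces

Chen and Ma use $r=64$, $k=32$ and $N\le16$, with $n$ in the thousands. This suggests a second limit, in which only $n$ grows. We measure an update $O$ by its efficiency

$$\operatorname{Eff}(O)=\frac{(\mathbb E\langle G,O\rangle)^2}{\mathbb E\|O\|_F^2}.$$

Up to the smoothness constant, this is the decrease that the descent lemma guarantees at the best step size.

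Put $\mu_t=(1-\beta)\sum_{j\ge0}\beta^j\chi_{t-j}$ and $\tau_t=(1-\beta)^2\sum_{j\ge0}\beta^{2j}\chi_{t-j}$. Define

$$d=\frac N\beta\,\mathbb E\frac{\mu_1\mu_0}{\tau_0}-1,\qquad \varsigma^2=\sum_{j\in\mathbb Z}\beta^{2|j|-2}\,\mathbb E\frac{\tau_0}{\tau_{|j|-1}},\qquad \kappa=\frac d{\varsigma^2}.$$

**Theorem 4.4 (Thin subspaces).** *Fix $1\le k<r$, $N\ge1$, $\beta\in(0,1)$ and $\Gamma=GG^\top$, and let $n\to\infty$. Let $P_t$ be the projector onto the range of $M_tV_{t-1}$.*

*(a) The process $P_{1+\lfloor sn\rfloor}$ converges in law to a diffusion $P(s)$ on rank-$k$ projectors, with uniform initial law and generator*

$$\tfrac{\varsigma^2}2\big(\Delta_{\rm Gr}+\kappa\,\nabla\operatorname{tr}(P\Gamma)\cdot\nabla\big).$$

*Here $\Delta_{\rm Gr}$ is the Laplacian of the Grassmannian in its principal-angle metric. As $s\to\infty$, the law of $P(s)$ tends to the Bingham law, whose density is proportional to $e^{\kappa\operatorname{tr}(P\Gamma)}$. Moreover $\kappa>0$, and $\kappa\sim N\beta(1+\beta)^2/(1+\beta^2)$ as $N\to\infty$.*

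*(b) At $t=\lfloor sn\rfloor$ with $s>0$,*

$$\frac{\operatorname{Eff}(\operatorname{msign}_kM_t)}{\operatorname{Eff}(\operatorname{msign}M_t)}\to\frac kr,\qquad \frac{\operatorname{Eff}(O_t)}{\operatorname{Eff}(\operatorname{msign}M_t)}\to\frac rk\big(\mathbb E\operatorname{tr}(P(s)\Gamma)\big)^2 .$$

The proof is in Appendix C. It needs no spectral gap or low-rank assumption.

## 5 Consequences for ZO-MOPI

Table 1 converts the thresholds into query counts using (2).

**Table 1.** Critical number of queries per step for recovering the leading direction.

| Rule | Critical $N$ | As $r/n\to0$ at fixed $\beta$ |
|---|---|---|
| Exact SVD | $\rho\sqrt{rn}\,\frac{1-\beta}{1+\beta}$ | unchanged |
| SPI, $\beta=0$ | $\rho(\sqrt{r^2+rn}-r)$ | $\rho\sqrt{rn}$ |
| SPI, $\beta>0$ | $\rho n\,\theta_c^2(r/n,\beta)\frac{1-\beta}{1+\beta}$ | $\rho r\,\frac{1+\beta^2}{2\beta(1+\beta)^2}$ |
| SPI on $M_t^\top$, $\beta\ge0$ | $\rho r\,\theta_c^2(n/r,\beta)\frac{1-\beta}{1+\beta}$ | $\rho r\,\frac{1+\beta^2}{2(1+\beta)^2}$ |

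**Momentum removes the width from the threshold.** For the SVD, a fixed $\beta$ saves a constant factor. For SPI it changes the order from $\sqrt{rn}$ to $r$. With momentum, $M_{t+1}M_t^\top$ is close to a multiple of the identity, so SPI takes small steps, as Oja's rule does. The last row shows that caching the short factor gives the same order without momentum.

**In thin subspaces, the benefit comes from streaming.** Exact truncation loses a factor $r/k$ against full orthogonalization, whatever the gradient spectrum. The SPI ratio in Theorem 4.4(b) starts at the same value $k/r$. Its stationary value is strictly larger unless $\Gamma$ is a multiple of the identity, because exponential tilting raises the mean of $\operatorname{tr}(P\Gamma)$. Stationary SPI beats full orthogonalization exactly when this Bingham mean exceeds $\sqrt{k/r}$. As $N\to\infty$, the stationary ratio tends to $\frac rk(\sum_{i\le k}\sigma_i^2)^2$, which equals $r/k$ if $\operatorname{rank}G\le k$.

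**The subspace must be kept long enough.** With the other parameters fixed, the gain in Theorem 4.4 builds up over order $n$ steps from a cold start. This gives a quantitative reason for lazy subspace sampling.

## 6 Conclusion

One warm-started power step per iteration recovers gradient directions that the exact SVD of the momentum misses, and estimates the others more accurately. The comparison is at equal $\beta$. SPI draws on earlier momenta, and a longer average would also lower the SVD threshold.

Our results concern one layer, exact directional derivatives and a fixed gradient. They are not convergence rates for a training run, and we report no experiments. Perturbing many layers at once adds noise, so the results do not by themselves account for the speedups measured by Chen and Ma. Extending them to gradients that respond to the updates remains open.

## A Analysis of the Limiting Operators

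### Proof of Lemma 4.1

The operator $\tilde L_\theta=D^{1/2}L_\theta D^{1/2}$ is compact, positive semidefinite and norm-continuous in $\theta$. Its entries are nonnegative and nondecreasing in $\theta$, and $\Lambda(\theta)\ge\theta^2+\gamma$.

For $\beta=0$ we have $\Lambda(\theta)=\theta^2+\gamma$ and $\Lambda_*=\sqrt{\gamma^2+\gamma}$, which proves all claims in that case. Now let $\beta>0$. For $\theta>0$ the matrix $\tilde L_\theta$ is irreducible. By Perron–Frobenius, its top eigenvalue is simple, has a positive eigenvector, and increases strictly with $\theta$.

At $\theta=0$, the even and odd coordinates decouple into $DJD$ and $\beta DJ'D$, where $J'$ is $J$ without its first row and column. If $z$ is the unit Perron vector of the first block, then $\|DJDz\|<\|JDz\|\le\Lambda_*$. If $z$ is that of the second block, then $JD(0,z)=(\beta\sqrt\gamma z_0,\beta J'Dz)$, so $\|\beta DJ'Dz\|<\Lambda_*$. Hence $\Lambda(0)<\Lambda_*$.

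The expansions follow from second-order perturbation of a simple isolated eigenvalue. At $\gamma=\theta=0$, both $DJ^2D$ and $\tilde L_\theta$ are diagonal, with top eigenvalue at coordinate 1. Thus

$$\Lambda_*^2=\beta^2+\gamma\Big(4\beta^2+1+\frac{4\beta^4}{1-\beta^2}\Big)+O(\gamma^{3/2}),$$

$$\Lambda(\theta)=\beta+\theta^2+\gamma\Big(\beta+\frac{\beta^3}{1-\beta^2}\Big)+O\big((\theta^2+\gamma)^{3/2}\big).$$

As $\gamma\to\infty$, divide $J$ and $L_\theta$ by $\gamma$ and perturb at coordinate 0. For bounded $\theta$, this gives

$$\Lambda_*=\gamma+\frac{1+3\beta^2}{2(1-\beta^2)}+o(1),\qquad \Lambda(\theta)=\gamma+\theta^2+\frac{\beta^2}{1-\beta^2}+o(1).$$

Equating the rates and using monotonicity proves both limits. ∎

The difference $L_\theta-L_0$ has at most one positive eigenvalue. Therefore every eigenvalue of $\tilde L_\theta$ other than the top one is at most $\Lambda(0)<\Lambda_*$. The operator $L_\theta D$ has the same nonzero eigenvalues, with the same multiplicities. For $\theta>0$, let $\psi=\psi(\theta)$ be its nonnegative unit eigenvector for $\Lambda(\theta)$. Then $\psi_0,\psi_1>0$.

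### The noise operator

Let $\nu$ be the spectral measure of $J$ at coordinate 0, which is a Marchenko–Pastur law. Its support $\Sigma$ is the band $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$, together with an atom at $0$ if $\gamma<1$. Let $Q_j$ be its orthonormal polynomials, and write $\lambda$ for the identity function. Define

$$\mathcal PQ_j=\beta^{2j}Q_j,\qquad \mathcal Kf=\mathcal P(\lambda^2f).$$

**Lemma A.1.** *The operator $\mathcal P$ is a Markov operator on $C(\Sigma)$ with a continuous, strictly positive kernel. There is a strictly positive $h\in C(\Sigma)$ with $\mathcal Kh=\Lambda_*^2h$. In particular, $\|\mathcal K^tf\|_\infty\le C\Lambda_*^{2t}\|f\|_\infty$.*

*Proof.* Put $q=\beta^2$ and $a=\gamma^{-1/2}$. On the band, write $\lambda=1+\gamma+2\sqrt\gamma\cos\varphi$. Then $Q_j=(\sin(j+1)\varphi+a\sin j\varphi)/\sin\varphi$. Summing geometric series gives

$$\sum_jq^jQ_j(\lambda)Q_j(\lambda')=\frac{(1-q)\big[(1+q)(1+a^2q)+2aq(\cos\varphi+\cos\varphi')\big]}{|1-qe^{i(\varphi+\varphi')}|^2\,|1-qe^{i(\varphi-\varphi')}|^2}.$$

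This is positive because $(1+q)(1+a^2q)>4aq$.

At the atom, $Q_j(0)=(-\sqrt\gamma)^j$. The kernel therefore equals $(1-q)/|1+q\sqrt\gamma e^{i\varphi}|^2$ between the atom and the band, and $1/(1-q\gamma)$ at $(0,0)$. Also $\mathcal P1=1$.

In the basis $Q_j$, the operator $\mathcal K$ is $D^2J^2$, whose spectral radius is $\|JD\|^2$. The Krein–Rutman theorem gives a nonnegative eigenfunction $h$ for this value, and positivity of the kernel makes $h$ strictly positive. The last claim follows from $|f|\le\|f\|_\infty h/\min h$. ∎

The spectrum of $L_0\cong J\oplus J'$ lies in $\Sigma$. For $f,g\in C(\Sigma)$ and $\theta>\theta_c$, put

$$R_g=(\mathcal Pg)(L_0)-D\,g(L_0)\,D,\tag{4}$$

$$b_\theta(f)=\sum_{l\ge1}\Lambda(\theta)^{-2l}\big\langle\psi,R_{\lambda^2\mathcal K^{l-1}f}\,\psi\big\rangle .\tag{5}$$

The series converges by Lemma A.1. For $f\ge0$ it is nonnegative, by Lemma B.2(iv) below. The overlaps in Theorem 4.2 are

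$$a_V(\theta)=\frac{\psi_0}{\sqrt{1+b_\theta(1)}},\qquad a_U(\theta)=\frac{\theta\psi_0+\psi_1}{\sqrt{\langle\psi,L_\theta\psi\rangle+b_\theta(\lambda)}}.\tag{6}$$

For example, $\beta=0$ gives $a_V^2=(\theta^4+2\gamma\theta^2-\gamma)/(\theta^4+2\gamma\theta^2+\theta^2)$.

## B Threshold Analysis

Let $\mathcal F_t$ be generated by $V_0$ and $(\chi_s,Z_s)_{s\le t}$. We write $o(1)$ for a random quantity whose norm exceeds any fixed $\varepsilon>0$ with probability $O(n^{-K})$ for every $K$. This is required uniformly in $t$ and in the choice of the unit vectors involved. For quantities with bounded second moments, the property is preserved by conditional expectation.

Put $X_t=\sqrt{(1-\beta^2)/n}\sum_{j\ge0}\beta^jZ_{t-j}$. Its entries have variance $1/n$, and $X_{t+1}=\beta X_t+\sqrt{(1-\beta^2)/n}\,Z_{t+1}$. By (1), $\|\hat G_t-G-N^{-1/2}Z_t\|$ is $O(n^{-1/2})$ in every $L^q$. Since SPI is scale invariant, we may rescale $M_t$ so that

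$$M_t=\sum_{i\le m}\theta_iu_iv_i^\top+X_t+o(1).$$

On $\mathbb R^r\oplus\mathbb R^n$, let $S=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ and $\Delta=\operatorname{diag}(I_r,\gamma I_n)$. Define matrix polynomials $H_a=H_a(X)$ by

$$H_{-1}=0,\qquad H_0=I,\qquad H_{a+1}=SH_a-\Delta H_{a-1}.$$

For odd $a$, the matrix $H_a$ is block off-diagonal. The diagonal blocks of $H_{2j}$ are the monic orthogonal polynomials of the Marchenko–Pastur laws of $XX^\top$ and $X^\top X$. The second block equals $\gamma^{j/2}Q_j(X^\top X)$.

The Marchenko–Pastur law, the Gaussian extreme singular value bounds, orthogonal invariance and Gaussian concentration give three standard facts for $X=X_t$:

- The spectrum of $X^\top X$ lies within $o(1)$ of $\Sigma$.
- For $a\ge1$, the diagonal blocks of $H_a$ have normalized trace $o(1)$.
- For $a\ge1$ and deterministic unit vectors $w,w'$, we have $\langle w,H_aw'\rangle=o(1)$.

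We extend functions on $\Sigma$ continuously to $\mathbb R$. By the first fact, the choice of extension matters only up to $o(1)$.

**Lemma B.1.** *For fixed $a$ and $\mathcal F_t$-measurable unit vectors $w,w'$,*

$$\langle w,H_a(X_{t+1})w'\rangle=\beta^a\langle w,H_a(X_t)w'\rangle+o(1).$$

*Proof.* The gradient of the left side in $Z_{t+1}$ has norm at most $Cn^{-1/2}(1+\|X_{t+1}\|)^a$. By the Gaussian Poincaré inequality in $L^q$, the left side is within $o(1)$ of its conditional mean. Let primes on $H$ and $S$ denote time $t+1$. It remains to prove $\mathbb E_tH_a'=\beta^aH_a+o(1)$, which is clear for $a\le1$.

By induction on the recurrence, the derivative of $H_a$ in a direction $\tilde S$ is $\sum_{b+c=a-1}H_b\tilde SH_c$. Gaussian integration by parts therefore gives

$$\mathbb E_t[S'H_a']=\beta S\,\mathbb E_tH_a'+(1-\beta^2)\sum_{b+c=a-1}\mathbb E_t[\mathcal V(H_b')H_c'].$$

Here, for an independent copy $\tilde S$ of $S$,

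$$\mathcal V(A)=\mathbb E[\tilde SA\tilde S]=\tfrac1n\operatorname{diag}\big((\operatorname{tr}A_{22})I_r,(\operatorname{tr}A_{11})I_n\big)+O(\|A\|/n).$$

Thus $\mathcal V(I)=\Delta+o(1)$, and $\mathcal V(H_b')=o(1)$ for $b\ge1$. The induction hypothesis now yields

$$\mathbb E_tH_{a+1}'=\beta^{a+1}SH_a+\big((1-\beta^2)-1\big)\beta^{a-1}\Delta H_{a-1}+o(1)=\beta^{a+1}H_{a+1}+o(1).\qquad∎$$

### State evolution

For $i\le m$, define vectors in $\mathbb R^n$ by

$$e_{i,2j}=\gamma^{-j/2}H_{2j}(X_t)v_i,\qquad e_{i,2j+1}=\gamma^{-j/2}H_{2j+1}(X_t)u_i .$$

By the recurrence, $X_t^\top X_t$ acts on $(e_{i,a})_{a\ge0}$ exactly through the matrix $L_0$. These vectors are orthonormal up to $o(1)$. Indeed, that action reduces all their inner products to inner products with $e_{i,0}=v_i$ or $e_{i,1}=X_t^\top u_i$, and the third standard fact evaluates those.

Let $E_t:(\ell^2)^m\to\mathbb R^n$ have columns $e_{i,a}$ for $a\le a_n$, and zero columns otherwise. By a diagonal argument, we choose $a_n\to\infty$ so slowly that the errors in orthonormality and in Lemma B.1, summed over all levels up to $a_n+2$, are still $o(1)$.

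Let $L=\bigoplus_iL_{\theta_i}$, and let $D$, $L_0$ and $R_g$ act blockwise. Expanding the product gives

$$M_t^\top M_t=X_t^\top X_t+E_t(L-L_0)E_t^\top+o(1).\tag{7}$$

For every fixed compact operator $A$ and every $f\in C(\Sigma)$,

$$E_t^\top E_tA=A+o(1),\qquad f(X_t^\top X_t)E_tA=E_tf(L_0)A+o(1).\tag{8}$$

This is immediate when $f$ is a polynomial and $A$ has finitely many nonzero rows. The general case follows by approximation.

The state of a vector $x$ consists of its coordinates $\omega=E_t^\top x$ and its remaining, or bulk, energies

$$B_t^f(x)=\langle x,f(X_t^\top X_t)x\rangle-\langle\omega,f(L_0)\omega\rangle .$$

**Lemma B.2.** *Let $x$ be an $\mathcal F_t$-measurable unit vector, $\omega=E_t^\top x$ and $x^+=M_{t+1}^\top M_{t+1}x$. There are constants $c,C>0$ such that, for each $f\in C(\Sigma)$:*

*(i) $c-o(1)\le\|x^+\|\le C+o(1)$.*

*(ii) $E_{t+1}^\top x^+=LD\omega+o(1)$.*

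*(iii) $B_{t+1}^f(x^+)=B_t^{\mathcal Kf}(x)+\langle\omega,R_{\lambda^2f}\,\omega\rangle+o(1)$. If $f\ge0$, this is at least $-o(1)$.*

*(iv) $R_g\succeq0$ for all $g\ge0$, and $R_{\lambda^2h}\succeq c(I-D)$.*

*Parts (i)–(iii) hold simultaneously for all unit vectors of an $\mathcal F_t$-measurable subspace of bounded dimension.*

*Proof.* Since $Z_{t+1}$ is independent of $\mathcal F_t$,

$$\langle x,x^+\rangle=\Big\|\Big(\sum_i\theta_iu_iv_i^\top+\beta X_t\Big)x\Big\|^2+(1-\beta^2)\gamma+o(1).$$

Together with the bound on $\|M_{t+1}\|$, this proves (i).

Write $E'=E_{t+1}$, $Y=X_{t+1}^\top X_{t+1}$ and $y=x-E'D\omega$. Lemma B.1 gives $E'^\top x=D\omega+o(1)$. It also shows that $E'^\top y$ and $E'^\top Yy$ are $o(1)$. By (7) and (8),

$$x^+=E'LD\omega+Yy+o(1).$$

This proves (ii). The cross terms in $B_{t+1}^f(x^+)$ vanish by (8), so

$$B_{t+1}^f(x^+)=\langle y,(\lambda^2f)(Y)y\rangle+o(1).$$

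Lemma B.1 and polynomial approximation give $\langle x,g(Y)x\rangle=\langle x,(\mathcal Pg)(X_t^\top X_t)x\rangle+o(1)$. Subtracting the contribution of $E'D\omega$, we obtain

$$\langle y,g(Y)y\rangle=B_t^{\mathcal Pg}(x)+\langle\omega,R_g\omega\rangle+o(1).\tag{9}$$

Taking $g=\lambda^2f$ proves (iii). All the identities used are linear or quadratic in $x$. They extend to a subspace by applying them to an orthonormal basis and its pairwise sums.

For (iv), apply (9) to $x=E_t\omega$ with $\omega$ fixed and finitely supported. Its bulk energies are $o(1)$, so $\langle\omega,R_g\omega\rangle\ge0$ when $g\ge0$.

This positivity also holds with $\sqrt\beta$ in place of $\beta$. Let $\mathcal P'$ be the corresponding Markov operator, so that $\mathcal P'^2=\mathcal P$. For $g=\lambda^2h$, Lemma A.1 gives $g':=\mathcal P'g\ge c>0$. Applying positivity first to $g'-c$ and then to $g$ yields

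$$(\mathcal Pg)(L_0)\succeq c(I-D)+D^{1/2}g'(L_0)D^{1/2}\succeq c(I-D)+Dg(L_0)D.\qquad∎$$

### Proof of Theorem 4.2

The first $j$ columns of a QR iteration do not depend on later columns, so we may assume that $k$ is fixed. For $i\le p$, let $\psi^i$ be $\psi(\theta_i)$ placed in block $i$. Put $\Pi_t=M_t^\top M_t\cdots M_1^\top M_1$.

Consider trajectories $x_t=\Pi_tx_0$, with $x_0$ in the span of the columns of $V_0$, the $v_i$ and the $E_0\psi^i$. By a union bound, Lemma B.2 holds for all these trajectories at all times up to $t_n$, with relative error tending to zero. From now on, $o(1)$ means convergence to zero in probability, uniformly over these trajectories.

Put $\omega_t=E_t^\top x_t$, $b_t=|B_t^h(x_t)|$ and $R=R_{\lambda^2h}$. Apply the positivity in Lemma B.2(iii) to $h$, $h-\min h$ and $\max h-h$. For $t\ge1$, this gives $\|x_t\|^2\asymp\|\omega_t\|^2+b_t$ and

$$\omega_{t+1}=LD\omega_t+o(\|x_t\|),\qquad b_{t+1}=\Lambda_*^2b_t+\langle\omega_t,R\omega_t\rangle+o(\|x_t\|^2).\tag{10}$$

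Using the spectral projections of $LD$, write $\omega=\sum_{i\le p}\phi_i\psi^i+\omega^-$. On the last component, the spectral radius of $LD$ is below $\Lambda_*$. Choose an equivalent norm $|\cdot|$ there in which $LD$ has norm at most some $\Lambda_-<\Lambda_*$.

**Step 1: weak components vanish.** The form $\langle\omega,(I-D)\omega\rangle$ controls all coordinates of level at least 1. In block $i$, the level-2 coordinate of $LD\omega$ equals $\sqrt\gamma\,\omega_{i,0}$ plus a combination of those coordinates. Two steps of (10) and Lemma B.2(iv) therefore give $b_{t+2}\ge c\|x_t\|^2$. For each fixed $T\ge2$, it follows that

$$\|x_{t+T}\|\ge(c\Lambda_*^T-o(1))\|x_t\|,\qquad |\omega^-_{t+T}|\le(C\Lambda_-^T+o(1))\|x_t\|,\tag{11}$$

with $c,C$ independent of $T$. Hence $\omega_t^-=o(\|x_t\|)$ whenever $t\to\infty$.

**Step 2: a random start finds the strong components.** Fix $j\le\min(k,p)$ and a small $\delta>0$. Define

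$$\Phi_t=\sum_{i\le j}\phi_{i,t}^2,\qquad \Psi_t=\sum_{j<i\le p}\phi_{i,t}^2+|\omega_t^-|^2+\delta b_t .$$

By (10), with $C$ independent of $\delta$,

$$\Phi_{t+1}\ge\Lambda_j^2\Phi_t-o(\Phi_t+\Psi_t),\qquad \Psi_{t+1}\le\Lambda_{j+1}^2\Psi_t+(C\delta+o(1))(\Phi_t+\Psi_t).$$

For small $\delta$, the cone $\{\Psi\le\Phi\}$ is therefore invariant. Inside it, $\Phi$ grows by a factor of at least $\Lambda_j^2-o(1)$ per step. A trajectory that is outside the cone at time $t$ was outside at all times $1,\dots,t$. It thus satisfies

$$\|x_t\|^2\le C_\delta(\Lambda_{j+1}^2+3C\delta)^t\|x_0\|^2.\tag{12}$$

Every trajectory started in the span of $E_0\psi^1,\dots,E_0\psi^j$ is in the cone at time 1. So the $j$-th singular value of $\Pi_t$ satisfies $\sigma_j(\Pi_t)^2\ge c(\Lambda_j^2-\delta)^t$.

The frame $V_0$ is independent of $\Pi_t$. Take the $j\times j$ matrix of inner products between its first $j$ columns and the top $j$ right singular vectors of $\Pi_t$. After multiplication by $\sqrt n$, this matrix converges in law to a standard Gaussian matrix. At any prescribed $t\le t_n$, with probability tending to one, every $x_0$ in the span of these columns therefore satisfies

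$$\|x_t\|^2\ge\frac{(\Lambda_j^2-\delta)^t}{n\log n}\|x_0\|^2 .$$

Take $t=\lceil C_1\log n\rceil$ with $C_0<C_1<\liminf t_n/\log n$. For small $\delta$, this bound contradicts (12). So the span of the first $j$ columns of $V_t$ lies in the cone from that time until $t_n$.

**Step 3: the limiting overlaps.** Let $t=t_n$, and let $x_t$ be a unit vector in that span. Write $\phi_i=\phi_{i,t}$. Growth inside the cone gives $\|x_{t-T}\|\le C\Lambda_j^{-T}$ for fixed $T$. For $i>j$, it follows that $|\phi_i|\le C(\Lambda_i/\Lambda_j)^T+o(1)$, and hence $\phi_i=o(1)$. Together with Step 1, this gives, for each fixed $l\ge0$,

$$\omega_{t-l}=\sum_{i\le j}\Lambda_i^{-l}\phi_i\psi^i+o(1).$$

Iterating Lemma B.2(iii) yields

$$B_t^f(x_t)=B_{t-T}^{\mathcal K^Tf}(x_{t-T})+\sum_{l=1}^T\langle\omega_{t-l},R_{\lambda^2\mathcal K^{l-1}f}\,\omega_{t-l}\rangle+o(1).\tag{13}$$

The first term is $O((\Lambda_*/\Lambda_j)^{2T})$ by Lemma A.1, and each $R_g$ is block diagonal. Letting $n\to\infty$ and then $T\to\infty$ gives

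$$B_t^f(x_t)=\sum_{i\le j}\phi_i^2\,b_{\theta_i}(f)+o(1).$$

Thus $x\mapsto\big(\phi_i\sqrt{1+b_{\theta_i}(1)}\big)_{i\le\min(k,p)}$ is asymptotically an isometry on the span of the first $\min(k,p)$ columns. Its matrix in the basis of these columns is asymptotically orthogonal and triangular, hence diagonal with entries $\pm1$. The column $x=V_{t,j}$ therefore has

$$\omega=\pm\psi^j\big/\sqrt{1+b_{\theta_j}(1)}+o(1).$$

Finally, $\langle v_i,x\rangle=\omega_{i,0}$ and $\langle u_i,M_tx\rangle=\theta_i\omega_{i,0}+\omega_{i,1}+o(1)$. By (7), $\|M_tx\|^2=\langle\omega,L\omega\rangle+B_t^\lambda(x)+o(1)$. These identities give (6), with the same sign for the left and right overlaps.

**Step 4: the remaining columns.** Let $x=V_{t,j}$ with $j>p$. By Step 3, we can write $x=y+z$, where $y$ is a bounded combination of the first $p$ columns and $\phi_i(z)=0$ for all $i\le p$. By (10) and Step 1, the trajectory ending at $z$ has $\omega_{t-l}=o(1)$ for every fixed $l$.

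By (11), $\|z_{t-T}\|\le C\Lambda_*^{-T}$. If $p\ge1$, then also $\|y_{t-T}\|\le C\Lambda_p^{-T}$. The polarized form of (13), with $f=1$, gives

$$|\langle y,z\rangle|\le C(\Lambda_*/\Lambda_p)^T+o(1).$$

Since $\langle x,y\rangle=0$, we conclude that $y=o(1)$. If $p=0$, then $y=0$ to begin with. In both cases $E_t^\top x=o(1)$, so $\langle v_i,x\rangle$ and $\langle u_i,M_tx\rangle$ vanish.

The normalization of $U_{t,j}$ is harmless, because $1=\langle M_tx,M_tx_{t-1}\rangle\le C\|M_tx\|$. The tail of $G$ contributes at most $k\sigma_{m+1}\to0$ to $\langle G,O_t\rangle$. This proves the theorem. ∎

### Proof of Theorem 4.3

Take a single signal $\theta uv^\top$ and start from $x_0=v$. Put $y_t=M_tx_{t-1}$ and $x_t=M_t^\top y_t$. We first let $n\to\infty$ at fixed $t$.

Lemma B.2 gives $\omega_t=(L_\theta D)^t(1,0,\dots)$, and (13) holds with $T=t$ and no initial bulk energy. If $\theta<\theta_c$, the normalized overlap with $v$ tends to zero as $t\to\infty$, by (11). If $\theta>\theta_c$, then $\Lambda(\theta)^{-t}\omega_t$ tends to a positive multiple of $\psi$. By dominated convergence in (13), the normalized overlaps of $x_t$ and $M_tx_t$ tend to $a_V(\theta)$ and $a_U(\theta)$. It therefore suffices to bound these overlaps from below, uniformly in $t$.

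**A Hilbert space model.** Take unit vectors $g_t$ in a Hilbert space $\mathcal G$ with $\langle g_s,g_t\rangle=\beta^{|s-t|}$. On $\bigoplus_{a\ge0}\mathcal G^{\otimes a}\otimes\operatorname{span}(u,v)$, with $u,v$ orthonormal, let $c_t\xi=g_t\otimes\xi$. Then $c_s^*c_t=\beta^{|s-t|}I$ and $c_t^*u=c_t^*v=0$.

Replace $X_t$ by $\sqrt\gamma c_t+c_t^*$, and $X_t^\top$ by its adjoint. This reproduces the limit of $\langle w,Ww'\rangle$ for every alternating word $W$ and all compatible $w,w'\in\{u,v\}$. Indeed, by Wick's formula (Nica and Speicher, 2006), both equal $\langle w,w'\rangle$ times a sum over noncrossing pairings. A pair with times $s,t$ has weight $\beta^{|s-t|}$, multiplied by $\gamma$ if its left member is a transpose. So we may compute the limiting overlaps in this model.

**A nonnegative decomposition.** Put $q_t=\langle v,x_t\rangle$, $\hat x_0=v$, and

$$\hat y_t=\theta q_{t-1}u+\sqrt\gamma\,c_tx_{t-1},\qquad \hat x_t=\theta\langle u,y_t\rangle v+c_ty_t .$$

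Then $y_t=\hat y_t+c_t^*x_{t-1}$ and $x_t=\hat x_t+\sqrt\gamma\,c_t^*y_t$. For $s\ge1$,

$$c_t^*\hat x_s=\beta^{|t-s|}y_s,\qquad c_t^*\hat y_s=\sqrt\gamma\,\beta^{|t-s|}x_{s-1}.$$

By induction, $y_t$ is a nonnegative combination of $\hat y_1,\dots,\hat y_t$, and $x_t$ is a nonnegative combination of $\hat x_0,\dots,\hat x_t$. The coefficients of $\hat y_t$ and $\hat x_t$ are 1. The coefficient of $\hat x_{t-1}$ in $x_t$ is at least $\gamma$.

Let $\tan$ denote the tangent of the angle to $v$ or to $u$, as appropriate. Since $c_t$ is an isometry with range orthogonal to $u$ and $v$,

$$\tan^2\hat y_t=\frac{\gamma(1+\tan^2x_{t-1})}{\theta^2},\qquad \tan^2\hat x_t=\frac{1+\tan^2y_t}{\theta^2}.\tag{14}$$

Without the hats, (14) is the state evolution of linear approximate message passing (see Montanari and Venkataramanan, 2021), whose fixed point is (3). We show that averaging over time improves on it strictly.

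**The gain from averaging.** Write $\Lambda=\Lambda(\theta)$. Since $q_t=(\tilde L_\theta^t)_{00}$ and $0\preceq\tilde L_\theta\preceq\Lambda I$, we have $q_t\le\Lambda q_{t-1}$. Also $\langle u,y_s\rangle\ge\theta q_{s-1}$. Hence $\langle v,\hat x_s\rangle\ge\theta^2q_s/\Lambda$, which holds for $s=0$ as well.

The vector $x_t/q_t$ is thus a convex combination of the vectors $\hat x_s/\langle v,\hat x_s\rangle$. The weights of $s=t$ and $s=t-1$ are at least $\theta^2/\Lambda$ and $\gamma\theta^2/\Lambda^2$. The components of these two vectors orthogonal to $v$ have inner product at most $\beta$ times the product of their norms. Expanding the square gives

$$\tan^2x_t\le(1-\delta)\max_{s\le t}\tan^2\hat x_s,\qquad \delta=\frac{2(1-\beta)\gamma\theta^4}{\Lambda^3}\in(0,1).\tag{15}$$

Suppose that $\theta^4>(1-\delta)\gamma$, and set

$$\alpha_V=\frac{(1-\delta)(\theta^2+\gamma)}{\theta^4-(1-\delta)\gamma},\qquad \alpha_U=\frac{\gamma(1+\alpha_V)}{\theta^2}.$$

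Then $\alpha_V=(1-\delta)(1+\alpha_U)/\theta^2$. Circular cones are convex, so (14), (15) and induction give $\tan^2x_t\le\alpha_V$ and $\tan^2y_t\le\alpha_U$ for all $t$. The output

$$M_tx_t=(\theta q_tu+\sqrt\gamma c_tx_t)+c_t^*x_t$$

also has $\tan^2\le\alpha_U$, since both summands lie in that cone.

The condition $\theta^4>(1-\delta)\gamma$ holds at $\theta=\gamma^{1/4}$. By continuity it holds at some smaller $\theta$. There the overlap does not tend to zero, so $\theta_c\le\theta<\gamma^{1/4}$.

For $\theta>\gamma^{1/4}$, we obtain $a_V^2\ge1/(1+\alpha_V)$ and $a_U^2\ge1/(1+\alpha_U)$. These bounds increase strictly with $\delta$, and they equal the limits in (3) at $\delta=0$.

**Singular vectors at the noise edge.** By (7) and (8), the spectral measure of $M_t^\top M_t$ at $v_i$ converges to that of $L_{\theta_i}$ at coordinate 0. This limit has no atom in the band. There, each parity class of an eigenvector would satisfy a constant-coefficient recurrence with no nonzero square-summable solution. Singular vectors at the edge therefore have vanishing overlap with $v_i$, and by transposition with $u_i$. Comparing the limit in Theorem 4.2 with (3), term by term, finishes the proof. ∎

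## C Analysis of Thin Subspaces

### Proof of Theorem 4.4(a)

After a right rotation, we may assume that $G=(\Gamma^{1/2},0)$. Put $W_t=(1-\beta)\sum_{j\ge0}\beta^j\sqrt{\chi_{t-j}}\,Z_{t-j}$. By (1),

$$\sqrt N M_t=\sqrt N\mu_tG+W_t-\langle W_t,G\rangle G .$$

Given the sequence $\chi$, the entries of $W$ are independent Gaussian processes, with covariance $\beta^{t-s}\tau_s$ for $s\le t$. For every $l$, the variable $\tau_t$ dominates a constant times a chi-squared variable with $lN$ degrees of freedom. It therefore has all negative moments.

The range of $P_t$ is the image of the range of $P_{t-1}$ under

$$A_t=\frac{NM_tM_{t-1}^\top}{n\beta\tau_{t-1}}=I+\frac{\xi_t}{\sqrt n}+\frac{\zeta_t}n,$$

where

$$\xi_t=\frac{W_tW_{t-1}^\top-n\beta\tau_{t-1}I}{\sqrt n\,\beta\tau_{t-1}},\qquad \zeta_t=\frac{NM_tM_{t-1}^\top-W_tW_{t-1}^\top}{\beta\tau_{t-1}}.$$

Given $\chi$, the matrix $\xi_t$ is a normalized sum of $n$ independent centered terms. The matrix $\zeta_t$ involves only the first $r$ columns. Both therefore have all moments bounded uniformly in $n$. Resampling all $(\chi_s,Z_s)$ with $s\le t-l$ changes them by an amount that is exponentially small in $l$, in every $L^q$ and uniformly in $n$. Direct computation gives

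$$\mathbb E\xi_t=0,\qquad \mathbb E\zeta_t=d\,\Gamma,\qquad \mathbb E[(\xi_0)_{12}(\xi_j)_{12}]=\beta^{2j-2}\,\mathbb E\frac{\tau_0}{\tau_{j-1}}\quad(j\ge0).$$

The second identity uses $\mathbb E[Z^\perp Z^{\perp\top}]=nI-\Gamma$ for $Z^\perp=Z-\langle Z,G\rangle G$. The third shows that $(\xi_t)_{12}$ has long-run variance $\varsigma^2$.

**Martingale approximation.** Following Gordin (1969), put $\eta_t=\sum_{j\ge1}\mathbb E[\xi_{t+j}\mid\mathcal F_t]$. It inherits the moment and resampling bounds. The sequence $\tilde\xi_t=\xi_t+\eta_t-\eta_{t-1}$ is a martingale difference with the same long-run covariance as $\xi_t$.

With probability tending to one, all these matrices have norm at most $n^{0.01}$ at all times up to any fixed multiple of $n$. On that event,

$$e^{\eta_t/\sqrt n}A_te^{-\eta_{t-1}/\sqrt n}=I+\frac{\tilde\xi_t}{\sqrt n}+\frac{\zeta_t+\varrho_t}n+O(n^{-1.4}),\tag{16}$$

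where $\varrho_t$ is a quadratic polynomial in $\xi_t,\eta_t,\eta_{t-1}$. The joint law of $(\xi,\eta)$ is invariant under orthogonal conjugation. Hence $\mathbb E\varrho_t$ is a bounded multiple of $I$.

Pass to a subsequence along which this multiple and the covariance of $\tilde\xi_t$ converge. Exponential decorrelation gives laws of large numbers for $\zeta_t$, $\varrho_t$ and $\tilde\xi_t\otimes\tilde\xi_t$. By the martingale functional central limit theorem, the partial sums of the increments in (16) converge, on the time scale $t=sn$, to

$$S_s=\mathcal B_s+s(d\,\Gamma+cI).$$

Here $c$ is a constant, and $\mathcal B$ is a conjugation-invariant matrix Brownian motion whose $(1,2)$ entry has variance $\varsigma^2s$.

We use the following case of Theorem 5.4 of Kurtz and Protter (1991). Suppose that matrix semimartingales $S^n$ converge in law to a continuous $S$. Suppose also that, on bounded intervals, their martingale parts have uniformly bounded expected quadratic variation and their other parts have uniformly bounded expected total variation. Then the solutions of $\mathrm dY=\mathrm dS^n\,Y_-$ with $Y_0=I$ converge in law to the solution of $\mathrm dY=\mathrm dS\,Y$.

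The moment bounds verify these conditions, once we set the remainder in (16) to zero whenever it exceeds its stated bound. The conjugating factors telescope, and those at the two ends tend to $I$. So the products of the $A_t$ converge to $Y$.

Since $M_1M_1^\top$ is asymptotically scalar and $V_0$ is uniform, the conditional law of $P_1$ given all the momenta tends to the uniform law. Thus $P(s)$ is the projector onto the image under $Y_s$ of an independent uniform subspace.

**The generator.** Use a basis in which $P=\operatorname{diag}(I_k,0)$. A matrix $I+\epsilon$ maps the range of $P$ to the graph of

$$\epsilon_{21}-\epsilon_{21}\epsilon_{11}+O(\|\epsilon\|^3).$$

Graph coordinates agree with normal coordinates to second order. Invariance under signed permutations shows that the entries of the block $\mathcal B_{21}$ are uncorrelated, with variance rate $\varsigma^2$, and that $\mathbb E[\mathcal B_{21}\mathcal B_{11}]=0$. The drift is $d\,\Gamma_{21}$, while the gradient of $\operatorname{tr}(P\Gamma)$ is $2\Gamma_{21}$.

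This gives the stated generator, which does not depend on the subsequence. It is elliptic on a compact connected manifold and symmetric with respect to the density $e^{\kappa\operatorname{tr}(P\Gamma)}$. Hence $P(s)$ converges to that law.

**The constant $\kappa$.** By Cauchy–Schwarz,

$$\mu_1\mu_0>\beta(1-\beta)^2\sum_{j\ge0}\beta^{2j}\chi_{-j}^2\ge\frac{\beta\tau_0^2}{\mathbb E\tau_0}.$$

Thus $d>N-1\ge0$. As $N\to\infty$, we have $\mu_t\to1$ and $\tau_t\to(1-\beta)/(1+\beta)$, with bounded positive and negative moments. Therefore

$$\frac dN\to\frac{1+\beta}{\beta(1-\beta)},\qquad \varsigma^2\to\frac{1+\beta^2}{\beta^2(1-\beta^2)},$$

which gives the asymptotic formula for $\kappa$. ∎

### Proof of Theorem 4.4(b)

Outside an event of superpolynomially small probability, $M_tM_t^\top=(n\tau_t/N)(I+O(n^{-0.4}))$. The columns of $V_t$ form an orthonormal basis of $M_t^\top\operatorname{range}(P_t)$. Each of the three updates therefore has the form

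$$O=(n\tau_t/N)^{-1/2}\big(P+O(n^{-0.4})\big)M_t .$$

Here $P=P_t$ for SPI and $P=I$ for full orthogonalization. For the exact SVD, $P$ is the top-$k$ spectral projector $\hat P_t$ of $M_tM_t^\top$.

The matrix $F_t=\tau_t^{-1/2}M_tG^\top$ has bounded moments. Its mean is $c_0\Gamma$, where $c_0=\mathbb E[\mu_0/\sqrt{\tau_0}]>0$. Since $|\langle G,O\rangle|\le\sqrt r$ always, the exceptional event is negligible, and

$$\sqrt{n/N}\;\mathbb E\langle G,O\rangle=\mathbb E\operatorname{tr}(PF_t)+o(1).$$

For full orthogonalization, the right side tends to $c_0$.

For SPI, $P_t-P_{t-l}\to0$ in probability for each fixed $l$. Also $\mathbb E[F_t\mid\mathcal F_{t-l}]\to c_0\Gamma$ in $L^2$ as $l\to\infty$, uniformly in $n$. The limit is therefore $c_0\,\mathbb E\operatorname{tr}(P(s)\Gamma)$.

For the SVD, deleting the first $r$ columns of $M_t$ changes $M_tM_t^\top$ by a quantity bounded in probability. The remaining matrix is a multiple of a Wishart matrix, whose eigenvalue gaps are of order $\sqrt n$ in probability. So $\hat P_t$ is asymptotically equal to the top-$k$ projector of that matrix. This projector is uniform and independent of $F_t$, so the limit is $c_0k/r$.

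The squared Frobenius norms of the three updates are $r$, $k$ and $k$, respectively. Dividing gives both ratios. ∎
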